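# Optimal Stability of Spectral Signatures with Arbitrary Filter Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the Laplacian Family Signature of a node can move when a weighted graph is perturbed. Hu, Rustamov and Guibas bounded this motion for twice differentiable filters, using an eigengap and the Frobenius norm. For sliding filters $h(t-\lambda)$ we determine the worst case for every bounded profile $h$, every noise level in spectral norm, and every $L^p$ distance with $1<p<\infty$. Up to a factor depending only on $p$, it equals the effect of a rigid shift of the spectrum. This removes the logarithm present in the general bounds of operator perturbation theory. We find the exact order of the factor and show that the statement fails at $p=1$ and $p=\infty$. The upper bound charges each node only for the noise that reaches it. We also obtain an exact constant in the Hellinger distance, a most stable filter for the $L^1$ distance, and a gap-free pointwise bound for all twice differentiable filters.

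## 1. Introduction

Graph matching algorithms often compare nodes through descriptors built from the Laplacian. Since the two graphs are rarely isomorphic, one needs to know how much noise these descriptors tolerate.

Hu, Rustamov and Guibas [1] placed the heat kernel signature (HKS) [2] and the wave kernel signature (WKS) [3] in a single family $s_i(t)$, indexed by a filter. Their main theorem assumes a $C^2$ filter, distinct eigenvalues at least $\delta$ apart, and adjacency matrices with $\|A-\tilde A\|_F\le\epsilon/\sqrt{n+1}<\delta$. It gives $|s_i(t)-\tilde s_i(t)|\le C_0(\delta,t)\epsilon$ for a simple spectrum, and a similar gap-dependent bound otherwise. They then integrate over $t$, since signatures are compared as functions, and optimize the result over sliding filters.

Our aim is the sharp form of this stability theory. We treat all values of $t$ together and show that the change of a signature is an average of singular integrals of the derivative of the filter.

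This has three consequences. First, the eigengap, the size of the graph and the smoothness assumption disappear, and the resulting $L^p$ bound has a matching lower bound for each individual filter. Second, the norm of the perturbation is replaced by a smaller quantity attached to the node. Third, in some metrics the constants are exact, so most stable filters can be given in closed form.

Section 2 describes the best earlier bounds. Sections 3 and 4 treat node signatures and pairwise terms, Section 5 treats matching, and Section 6 gives examples. The proofs are collected in the supplementary material.

## 2. Related Work

Gama et al. [4] proved stability of Lipschitz graph filters with a constant that can grow like $\sqrt n$. Levie et al. [5] obtained size-independent bounds for smoother filters. Yacoubou Djima and Yim [6] showed that the spectral measure of a node moves by at most $n\|L-\tilde L\|$ in the Wasserstein distance, which controls all Lipschitz filters without a gap.

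Stronger bounds come from operator theory, surveyed in [8]. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, and Potapov and Sukochev [7] extended this to all Schatten norms with exponent in $(1,\infty)$. Farforovskaya showed that it fails in the spectral norm. There one needs extra regularity, such as the conditions of Peller or of Arazy, Barton and Friedman.

For a function $f$ with modulus of continuity $\omega$, and $\epsilon=\|L-\tilde L\|$, Aleksandrov and Peller [9] proved
$$\|f(L)-f(\tilde L)\|\le C\epsilon\int_\epsilon^\infty\omega(z)z^{-2}\,dz .$$
For Lipschitz $f$ they also proved a bound of order $\epsilon\log n$ [10]. Apply these results to $f(\lambda)=\int u(t)h(t-\lambda)\,dt$ with $u$ in the dual of $L^p$. For a profile with $h,h'\in L^p$ and small $\epsilon$, they give
$$\|s_i-\tilde s_i\|_p=O\big(\epsilon\min\{\log n,\ \log(1/\epsilon)\}\big).\tag{1}$$
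At $p=2$ Plancherel's theorem removes the logarithm at once. For other $p$ we know of no published bound better than (1) at this regularity. We remove the logarithm for all $1<p<\infty$.

Several of our tools are borrowed. Fourier multipliers were used for Lipschitz estimates in [7], and our Lemma 1 is a case of Hörmander's argument [11]. The square root device in Theorem 3 and the cosine window are familiar from quantum estimation [13]. The step specific to this paper is the factorization (6) below.

## 3. First Order Compatibility

### 3.1 Laplacian Family Signatures

Let $G,\tilde G$ be undirected graphs on the same $n$ nodes, with nonnegative weights and Laplacians $L,\tilde L$. A tilde marks quantities computed on $\tilde G$. Unmarked norms are Euclidean or spectral, $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$, and $\iota=\sqrt{-1}$. We put $p^*=\max\{p,p/(p-1)\}$. The letter $C$ denotes absolute constants.

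**Definition 1** (after [1]). Let $(\lambda_k,\phi_k)$ be orthonormal eigenpairs of $L$. The signature of node $i$ for a filter $H$ is
$$s_i(t)=\sum_kH(t;\lambda_k)\phi_k(i)^2 .$$
The filter is *sliding* if $H(t;\lambda)=h(t-\lambda)$, $t\in\mathbb R$, for a bounded Borel *profile* $h$.

Filters are sliding unless stated otherwise. The adaptive filters of [1] have this form. HKS and WKS are sliding in $\log\lambda$ and are covered in Section 4. The effect of shifting all eigenvalues by the same amount is measured by
$$\omega_p(h,\epsilon)=\sup_{|z|\le\epsilon}\|h(\cdot+z)-h\|_p .$$

**Definition 2.** The *noise at node $i$* is
$$\epsilon_i=\sup_{R>0}\Big(\frac1R\int_0^R\|(\tilde L-L)e^{\iota\tau L}e_i\|^2\,d\tau\Big)^{1/2}.$$

This is the size of the perturbation along a quantum walk started at $i$. It satisfies
$$\epsilon_i\le\|L-\tilde L\|\le\|L-\tilde L\|_F\le\sqrt n\,\|A-\tilde A\|_F,$$
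where the last step is Cauchy–Schwarz applied to the degrees. So the hypothesis of [1] implies $\epsilon_i\le\epsilon$ at every node.

### 3.2 General Stability Result

**Theorem 1.** *For all graphs $G,\tilde G$, every node $i$, every profile $h$ and every $1<p<\infty$,*
$$\|s_i-\tilde s_i\|_p\le Cp^*\,\omega_p(h,\epsilon_i).$$
*If $h$ is locally absolutely continuous, then*
$$\|s_i-\tilde s_i\|_p\le Cp^*\|h'\|_p\,\epsilon_i,\qquad \|s_i-\tilde s_i\|_1\le C\|h'\|_{\mathcal H^1}\,\epsilon_i .$$

Here $\mathcal H^1$ is the real Hardy space. An *atom* is a function $a$ of mean zero, supported on an interval $I$, with $\|a\|_2\le|I|^{-1/2}$. The norm $\|g\|_{\mathcal H^1}$ is the infimum of $\sum|c_k|$ over expansions $g=\sum c_ka_k$ into atoms. For example, $\|h'\|_{\mathcal H^1}\le\sqrt{2T}\|h'\|_2$ when $h$ is supported in $[-T,T]$.

For the converse, let $\Omega_p(h,\epsilon)$ be the supremum of $\|s_i-\tilde s_i\|_p$ over all nodes and all pairs of graphs, of any size, with $\|L-\tilde L\|\le\epsilon$.

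**Theorem 2.**

*(a) For all $h$, all $\epsilon>0$ and all $1\le p\le\infty$, $\Omega_p(h,\epsilon)\ge\omega_p(h,\epsilon)$.*

*(b) If $\Omega_p(h,\epsilon)\le\Gamma\,\omega_p(h,\epsilon)$ for all $h$ and $\epsilon$, then $\Gamma\ge p^*/144$. No finite $\Gamma$ exists for $p=1$ or $p=\infty$.*

*(c) For $h=\mathbf 1_{[-1,1]}$ and all small $\epsilon$, $\Omega_1(h,\epsilon)\ge C^{-1}\epsilon\log(1/\epsilon)$, although $\omega_1(h,\epsilon)=2\epsilon$.*

Together the two theorems determine the worst case for every profile:
$$\boxed{\ \omega_p(h,\epsilon)\le\Omega_p(h,\epsilon)\le Cp^*\,\omega_p(h,\epsilon),\qquad 1<p<\infty.\ }$$
Both the range of $p$ and the order $p^*$ are optimal. By the usual description of Sobolev spaces through difference quotients, a signature is Lipschitz stable in $L^p$, uniformly over graphs, if and only if the distributional derivative of its profile lies in $L^p$.

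### 3.3 Signature Optimization

To choose among filters one needs exact constants. The Hellinger distance provides them.

**Theorem 3.** *Let $h=r^2$, where $r\ge0$ is locally absolutely continuous and $r,r'\in L^2$. Then*
$$\big\|\sqrt{s_i}-\sqrt{\tilde s_i}\big\|_2\le\|r'\|_2\,\epsilon_i,\qquad \|s_i-\tilde s_i\|_1\le2\|r\|_2\|r'\|_2\,\epsilon_i .$$
*The first constant is optimal for every such profile. For $h(x)=e^{-|x|/\sigma}$, with any $\sigma>0$, the second bound reads*
$$\|s_i-\tilde s_i\|_1\le2\epsilon_i.\tag{2}$$
*No continuous profile with $h(0)=1$ that vanishes at infinity admits a constant below $2$.*

The $L^1$ distance and the normalization $h(0)=1$ are those of [1]. In that setting the two-sided exponential is therefore a most stable filter, however narrow it is made.

If the support must lie in $[-T,T]$, the profile $\cos^2(\pi x/2T)$ has $L^1$ constant at most $\pi$. By Wirtinger's inequality it has the smallest Hellinger constant among profiles with that support and the same integral.

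Inequality (2) also gives a pointwise bound for filters that need not be sliding.

**Corollary 1.** *Let $H$ be any filter and fix $t$. Let $f\in C^2(\mathbb R)$, with $f$ and $f''$ bounded, agree with $H(t;\cdot)$ on both spectra. Then*
$$|s_i(t)-\tilde s_i(t)|\le2\sqrt{\|f\|_\infty\|f''\|_\infty}\;\epsilon_i .$$

A $C^2$ filter has such an extension from any compact interval. This recovers the stability theorem of [1] with no gap, no distinction between simple and repeated eigenvalues, and $\epsilon_i$ in place of $\sqrt{n+1}\,\|A-\tilde A\|_F$.

## 4. Stable Second Order Compatibility

Pairs of nodes are compared through the kernel $k_{ij}(t)=\sum_lH(t;\lambda_l)\phi_l(i)\phi_l(j)$.

**Theorem 4.** *Let $1<p<\infty$ and let $i,j$ be any nodes.*

*(a) For a sliding filter, $\|k_{ij}-\tilde k_{ij}\|_p\le Cp^*\omega_p(h,\min\{\epsilon_i,\epsilon_j\})$.*

*(b) If $H(t;\lambda)=h(t-\log\lambda)$ for $\lambda>0$, and $e^{-\epsilon}L\preceq\tilde L\preceq e^\epsilon L$, then $\|k_{ij}-\tilde k_{ij}\|_p\le Cp^*\omega_p(h,\epsilon)$.*

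In (b), a Gaussian profile with $i=j$ gives WKS. The profile $\exp(-e^{-x})$ gives the heat kernel at time $e^{-t}$, and hence both HKS and the pairwise term of [1].

## 5. Matching Scheme

Match the graphs by a permutation $\pi$ minimizing $\sum_i\|s_i-\tilde s_{\pi(i)}\|_p^2$. The true correspondence is the identity. A Frobenius bound on the perturbation controls all nodes together.

**Theorem 5.** *For $1<p\le2$ and locally absolutely continuous $h$, put $\Lambda=Cp^*\|h'\|_p$. For $p=1$ and $h$ as in Theorem 3, put $\Lambda=2\|r\|_2\|r'\|_2$. Then*
$$\sum_i\|s_i-\tilde s_i\|_p^2\le\Lambda^2\|L-\tilde L\|_F^2 .$$
*If $\|s_i-s_j\|_p\ge\gamma>0$ for all $i\ne j$, then $\pi$ mismatches at most $4\Lambda^2\|L-\tilde L\|_F^2/\gamma^2$ nodes.*

## 6. Examples

**Lipschitz filters.** Let $h$ be $\ell$-Lipschitz and supported in $[-T,T]$. At a fixed $t$, a size-independent linear bound in spectral norm can fail. But Theorem 1 and Chebyshev's inequality give, for every $p\ge2$,
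$$\big|\{t:\ |s_i(t)-\tilde s_i(t)|>eCp\,\ell\,\epsilon_i\}\big|\le2Te^{-p}.$$
The failure is confined to an exponentially small set of parameters.

**Outliers.** If $\tilde G$ has extra nodes, pad $G$ with isolated nodes. This leaves the original signatures unchanged. For an original node $i$, the vector $e^{\iota\tau L}e_i$ vanishes on the extra nodes. Hence $\epsilon_i$ does not depend on edges between outliers, whose weights can make $\|L-\tilde L\|$ arbitrarily large.

**Typical nodes.** Let $E=\tilde L-L$ and $q>2$. The maximal ergodic theorem of Junge and Xu [14] gives a positive semidefinite $Y$ with $\operatorname{tr}Y^{q/2}\le C_q\operatorname{tr}|E|^q$ and
$$\frac1R\int_0^Re^{-\iota\tau L}E^2e^{\iota\tau L}d\tau\preceq Y\quad\text{for all }R>0.$$
Then $\epsilon_i^2\le Y_{ii}$, so $\sum_i\epsilon_i^q\le C_q\|E\|_F^q$. The $k$-th largest node noise is thus $O_q(k^{-1/q}\|E\|_F)$.

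## 7. Conclusion

In every $L^p$ distance with $1<p<\infty$, the stability of a sliding signature is governed by the $L^p$ modulus of continuity of its profile alone. Two questions remain open here: the exact constant in Theorem 1, and a complete description of the profiles that are Lipschitz stable in $L^1$, for which we have given only sufficient conditions.

## Supplementary Material

We write $\hat g(\xi)=\int g(x)e^{-\iota\xi x}dx$. For a vector-valued function, $\|\cdot\|_p$ is the $L^p$ norm of its Euclidean length. We use the standard fact that convolution with a finite scalar measure has the same norm on $L^p$ and on $L^{p/(p-1)}$.

### A. A singular integral

We need the vector-valued Calderón–Zygmund theorem [12, Theorem 5.6.1] in the following form. Let $K:\mathbb R\to\mathbb R^d$ be bounded and compactly supported. Suppose that $\|\hat K(\xi)\|\le b$ for all $\xi$, and that
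$$\int_{|x|\ge2|y|}\|K(x-y)-K(x)\|\,dx\le b\qquad(y\ne0).\tag{3}$$
Then $\|K*g\|_p\le Cp^*b\|g\|_p$ for scalar $g$ and $1<p<\infty$, with $C$ independent of $d$.

**Lemma 1.** *Let $K:\mathbb R\to\mathbb R^d$ be bounded and compactly supported, with $\hat K(\xi)=\xi^{-1}\int_0^\xi\Psi(\tau)d\tau$. Suppose that $\Psi$ is continuous and $\int_0^R\|\Psi(\pm\tau)\|^2d\tau\le R\eta^2$ for all $R>0$. Then*
$$\|K*g\|_p\le Cp^*\eta\|g\|_p\quad(1<p<\infty),\qquad\|K*g\|_1\le C\eta\|g\|_{\mathcal H^1}.$$

*Proof.* We may take $\eta=1$. Put $M=\hat K$. Cauchy–Schwarz gives $\|M(\xi)\|\le1$. Since $\xi M'=\Psi-M$,
$$\int_{|\xi|\le R}\xi^2\|M'\|^2d\xi\le8R,\qquad \int_{|\xi|\ge1}\|M'\|^2d\xi\le\sum_{k\ge0}4^{-k}\cdot8\cdot2^{k+1}=32.\tag{4}$$

The hypothesis is invariant under $K(x)\mapsto|y|K(yx)$, so it suffices to check (3) at $y=1$. Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $K=K_0+K_1$ with $\hat K_0=\chi M$.

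The function $K_0(x-1)-K_0(x)$ has transform $(e^{-\iota\xi}-1)\chi M$. By (4) and $|e^{-\iota\xi}-1|\le|\xi|$, this transform and its derivative have $L^2$ norm at most $C$. Plancherel's theorem and Cauchy–Schwarz against $(1+|x|)^{-1}$ give
$$\int\|K_0(x-1)-K_0(x)\|\,dx\le C.$$
Also by (4), $\|((1-\chi)M)'\|_2\le C$. Hence $\|xK_1\|_2\le C$, and so $\int_{|x|\ge1}\|K_1\|\,dx\le C$. This proves (3) with $b=C$, and the $L^p$ bound follows.

Let $a$ be an atom, which we may translate to $[-y,y]$. The integral of $\|K*a\|$ over $|x|\le2y$ is at most $(4y)^{1/2}\|a\|_2\le\sqrt2$. Over the complement it is at most $C\|a\|_1\le C$, by (3) and $\int a=0$. Since $K$ is integrable, we may sum over an atomic expansion. ∎

### B. Proofs of Theorems 1 and 4

**Proposition 1.** *Let $B,\tilde B$ be real symmetric matrices and $v,w$ real vectors of norm at most $1$. Put*
$$D_h(t)=w^\top[h(t-B)-h(t-\tilde B)]v,\qquad \eta^2=\sup_{R>0}\frac1R\int_0^R\|(\tilde B-B)e^{\iota\tau B}v\|^2d\tau .$$
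*The three bounds of Theorem 1 hold with $D_h$ and $\eta$ in place of $s_i-\tilde s_i$ and $\epsilon_i$.*

*Proof.* We may take $\|w\|=1$. Let $B=\sum_aaP_a$ and $\tilde B=\sum_bbQ_b$ be the spectral decompositions.

*Step 1: a kernel.* Define the compactly supported step function
$$K(x)=\sum_{a,b}Q_bP_av\,\big(\mathbf 1_{x\ge a-b}-\mathbf 1_{x\ge0}\big).$$
Its transform is
$$\hat K(\xi)=\frac{e^{\iota\xi\tilde B}e^{-\iota\xi B}v-v}{\iota\xi}=\frac1\xi\int_0^\xi e^{\iota\tau\tilde B}(\tilde B-B)e^{-\iota\tau B}v\,d\tau.\tag{5}$$
The integrand has norm $\|(\tilde B-B)e^{-\iota\tau B}v\|$, which is even in $\tau$ by complex conjugation. So Lemma 1 applies to $K$.

*Step 2: the factorization.* For a vector function $U$, put $(SU)(t)=\sum_bw^\top Q_bU(t-b)$. If $h$ is locally absolutely continuous, then
$$(K*h')(t)=\sum_{a,b}Q_bP_av\,[h(t-a+b)-h(t)].$$
The projections $Q_b$ are mutually orthogonal, so
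$$S(K*h')(t)=\sum_{a,b}w^\top Q_bP_av\,[h(t-a)-h(t-b)]=D_h(t).\tag{6}$$
Equivalently, $D_h=J*h'$ with the scalar kernel
$$J(t)=(SK)(t)=\sum_{a\le t}w^\top P_av-\sum_{b\le t}w^\top Q_bv .$$

*Step 3: $S$ is a contraction for $1\le p\le2$.* The numbers $\theta_b=\|Q_bw\|^2$ sum to $1$. Discard those that vanish and put $u_b=w^\top Q_bU/\theta_b$. Then $(SU)(t)=\sum_b\theta_bu_b(t-b)$ and $\theta_b|u_b|^2\le\|Q_bU\|^2$. Jensen's inequality, applied twice, gives
$$\int|SU|^p\le\int\sum_b\theta_b|u_b|^p\le\int\Big(\sum_b\theta_b|u_b|^2\Big)^{p/2}\le\int\|U\|^p.\tag{7}$$

Since $J*g=S(K*g)$, Lemma 1 and (7) prove the $\mathcal H^1$ bound. They also prove $\|J*g\|_p\le Cp^*\eta\|g\|_p$ for $1<p\le2$. As $J$ is scalar, duality extends this to $2<p<\infty$.

*Step 4: arbitrary profiles.* If $\eta=0$, then $K$ and $J$ vanish. The two spectral measures then coincide, and $D_h=0$.

Otherwise put $h_\eta(x)=\eta^{-1}\int_0^\eta h(x+z)dz$. Then
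$$\|h-h_\eta\|_p\le\omega_p(h,\eta),\qquad \eta\|h_\eta'\|_p\le\omega_p(h,\eta).$$
Both $\sum_a|w^\top P_av|$ and $\sum_b|w^\top Q_bv|$ are at most $1$, so $\|D_f\|_p\le2\|f\|_p$ for every $f$. Therefore
$$\|D_h\|_p\le\|D_{h_\eta}\|_p+\|D_{h-h_\eta}\|_p\le(Cp^*+2)\,\omega_p(h,\eta).\qquad∎$$

Theorem 1 is the case $B=L$, $\tilde B=\tilde L$, $v=w=e_i$. Theorem 4(a) follows by taking $(v,w)=(e_i,e_j)$ and $(e_j,e_i)$.

In Theorem 4(b) the two Laplacians have the same null space, whose contribution to $k_{ij}-\tilde k_{ij}$ cancels. On its orthogonal complement, operator monotonicity of the logarithm gives $\|\log L-\log\tilde L\|\le\epsilon$. Apply Proposition 1 to these logarithms and the projections of $e_i,e_j$. ∎

### C. Proof of Theorem 2

**Lemma 2.** *Let $B,\tilde B$ be real symmetric of order $d$, let $v$ be a real unit vector, and let $N>d$. There are graphs on $N$ nodes and a number $c$ such that $\|L-\tilde L\|=\|B-\tilde B\|$ and*
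$$s_1(t)=\tfrac1Nh(t)+(1-\tfrac1N)\,v^\top h(t-c-B)v,$$
*with the same formula for $\tilde s_1$ and $\tilde B$.*

*Proof.* Let $P=I-\mathbf 1\mathbf 1^\top/N$. Choose an isometry $W:\mathbb R^d\to\mathbf 1^\perp$ with $Wv=Pe_1/\|Pe_1\|$, and choose $c>N\max\{\|B\|,\|\tilde B\|\}$. Put
$$L=cP+WBW^\top,\qquad\tilde L=cP+W\tilde BW^\top .$$
These matrices annihilate $\mathbf 1$ and have negative off-diagonal entries, so they are Laplacians. The formula follows from $LW=W(c+B)$ and $\|Pe_1\|^2=1-1/N$. ∎

Letting $N\to\infty$ shows that $\Omega_p(h,\epsilon)\ge\|D_h\|_p$ whenever $\|B-\tilde B\|\le\epsilon$ and $v=w$ is a unit vector. The scalars $B=0$, $\tilde B=z$ give **part (a)**.

**A construction.** Fix $m\ge1$ and index coordinates by $\alpha\in\{0,1\}^m$. Let $B$ be diagonal with entries $\lambda_\alpha=\sum_{l=1}^m\alpha_l18^l$, and let $v$ be the constant unit vector. Let $X_j(\alpha,\beta)=2^{1-j}$ if the highest digit in which $\alpha$ and $\beta$ differ is $j$, and $0$ otherwise. Each $X_j$ is symmetric and stochastic. Put
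$$E=\sum_{j=1}^m(-1)^jX_j .$$

Consider the Walsh function $(-1)^{\sum_{l\in I}\alpha_l}$, with the convention $\min\emptyset=\infty$. It is an eigenvector of $X_j$ with eigenvalue $1$ for $j<\min I$, $-1$ for $j=\min I$, and $0$ for $j>\min I$. These functions form an orthogonal basis, so $\|E\|\le2$.

Let $\kappa_j$ be the law of a uniform point on the segment between $\lambda_\alpha$ and $\lambda_\beta$, where $(\alpha,\beta)$ has probability $2^{-m}X_j(\alpha,\beta)$. Put $\Phi=\sum_j(-1)^j\kappa_j$. For smooth $f$, the derivative of $f(B+zE)$ at $z=0$ is the entrywise product of $E$ with the divided differences of $f$ (the Daleckii–Krein formula). Thus
$$\frac d{dz}v^\top f(B+zE)v\Big|_{z=0}=\int f'\,d\Phi.\tag{8}$$

Let $O_j$ be the union of the intervals $(y+2\cdot18^{j-1},\,y+18^j)$ over all $y=\sum_{l>j}\alpha_l18^l$. Modulo $18^j$, points of $O_j$ exceed $2\cdot18^{j-1}$, while points of $O_l$ with $l<j$ do not. So the $O_j$ are disjoint subsets of $[0,2\cdot18^m]$. Define $g(-x)=(-1)^j$ for $x\in O_j$, and $g=0$ elsewhere.

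Each segment used in $\kappa_j$ has length at most $20\cdot18^{j-1}$. It contains a component of $O_j$, of length $16\cdot18^{j-1}$. After a shift by at most $1$, at least three quarters of the segment still lies in $O_j$. Hence $(-1)^j(\kappa_j*g)\ge\frac34-\frac14$ on $[-1,1]$, and
$$\Phi*g\ge m/2\ \text{ on }[-1,1],\qquad\|g\|_q\le(2\cdot18^m)^{1/q}\quad(1\le q\le\infty).\tag{9}$$

**Part (b).** Apply the assumed inequality to a primitive $h$ of an arbitrary $u\in C_c^\infty$, with $\tilde B=B+zE$. Here $\omega_p(h,2z)\le2z\|u\|_p$. Divide by $z$ and let $z\downarrow0$. By (8) and Fatou's lemma,
$$\|\Phi*u\|_p\le2\Gamma\|u\|_p.$$
Such $u$ determine the norm of convolution with a finite measure, including when $p=\infty$. By duality this norm equals the norm on $L^{p^*}$, which is at least $\frac m2\,18^{-m/p^*}$ by (9). Thus
$$\Gamma\ge\tfrac m4\,18^{-m/p^*}.$$
Take $m=\lfloor p^*\rfloor\ge p^*/2$ if $p^*$ is finite, and let $m\to\infty$ otherwise.

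**Part (c).** Fix a smooth probability density $\rho$ supported in $[-1,1]$. Let $f'(x)=(g*\rho)(-x)$, so that $|f'|\le1$, and put $\varphi(z)=v^\top f(B+zE)v$. By (8) and (9), $\varphi'(0)\ge m/2$.

Duhamel's formula gives $\|\partial_z^2e^{\iota\xi(B+zE)}\|\le4\xi^2$. By Fourier inversion,
$$|\varphi''|\le C\int|\xi|\,|\hat g\hat\rho|\,d\xi\le C_0\,18^m$$
with an absolute $C_0\ge1$. Therefore $\varphi(z)-\varphi(0)\ge mz/4$ for $0<z\le18^{-m}/(2C_0)$. This difference equals $\int f'J$, with $J$ as in Section B for the pair $B$, $B+zE$. Hence $\|J\|_1\ge mz/4$.

Divide both matrices by $3\cdot18^m$. Their spectra then lie in an interval of length $1$, and their distance is at most $\epsilon=2z/(3\cdot18^m)$. The rescaled kernel satisfies $\|J\|_1\ge m\epsilon/8$.

For $h=\mathbf 1_{[-1,1]}$ we have $D_h(t)=J(t+1)-J(t-1)$ almost everywhere, and the two terms have disjoint supports. So $\Omega_1(h,\epsilon)\ge m\epsilon/4$ whenever $\epsilon\le18^{-2m}/(3C_0)$. Choosing the largest admissible $m$ finishes the proof. ∎

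### D. Proofs of Theorem 3 and Corollary 1

We have $\sqrt{s_i(t)}=\|r(t-L)e_i\|$. The triangle inequality and Plancherel's theorem give
$$\big\|\sqrt{s_i}-\sqrt{\tilde s_i}\big\|_2^2\le\frac1{2\pi}\int|\hat r(\xi)|^2\,\|(e^{-\iota\xi L}-e^{-\iota\xi\tilde L})e_i\|^2d\xi.\tag{10}$$
By (5) the last norm is at most $|\xi|\epsilon_i$, which proves the first bound. The second follows by Cauchy–Schwarz, because $\|\sqrt{s_i}\|_2=\|\sqrt{\tilde s_i}\|_2=\|r\|_2$.

For optimality, apply Lemma 2 with $B=0$ and $\tilde B=z>0$. The term $h/N$ changes the square roots by at most $\|r\|_2/\sqrt N$ in $L^2$. As $N\to\infty$, the Hellinger distance therefore tends to $\|r-r(\cdot-z)\|_2$, while $\epsilon_1\le z$. Dividing by $z$ and letting $z\to0$ gives $\|r'\|_2$.

For the exponential profile, $\|r\|_2^2=2\sigma$ and $\|r'\|_2=\|r\|_2/(2\sigma)$, which gives (2). If $h$ is continuous, vanishes at infinity and has $h(0)=1$, then the averages $h_\epsilon$ of Section B satisfy
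$$\omega_1(h,\epsilon)/\epsilon\ge\|h_\epsilon'\|_1\ge2h_\epsilon(0)\to2\qquad(\epsilon\to0).$$
By Theorem 2(a), no constant below $2$ is possible. ∎

For the corollary, let $\mu_i=\sum_k\phi_k(i)^2\delta_{\lambda_k}$ and $\ell_\sigma(x)=e^{-|x|/\sigma}/(2\sigma)$. Two integrations by parts give $f=\ell_\sigma*(f-\sigma^2f'')$. By (2), $\|\ell_\sigma*(\mu_i-\tilde\mu_i)\|_1\le\epsilon_i/\sigma$. Hence
$$\Big|\int f\,d(\mu_i-\tilde\mu_i)\Big|\le\big(\sigma^{-1}\|f\|_\infty+\sigma\|f''\|_\infty\big)\epsilon_i .$$
Taking the infimum over $\sigma>0$ proves the claim. ∎

### E. Proof of Theorem 5

Let $K_i$ be the kernel of Section B for $v=e_i$. Stack these kernels into a single kernel $\mathbf K$ with values in $\mathbb R^{n^2}$. The stacked integrand in (5) has constant norm $\|L-\tilde L\|_F$. For $1<p\le2$, use (6) and (7), then Minkowski's inequality, then Lemma 1:
$$\Big(\sum_i\|s_i-\tilde s_i\|_p^2\Big)^{1/2}\le\Big(\sum_i\|K_i*h'\|_p^2\Big)^{1/2}\le\|\mathbf K*h'\|_p\le\Lambda\|L-\tilde L\|_F .$$
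For $p=1$, sum (10) over $i$, use $\|e^{-\iota\xi L}-e^{-\iota\xi\tilde L}\|_F\le|\xi|\,\|L-\tilde L\|_F$, and apply Cauchy–Schwarz at each node as in Section D.

Finally, put $\Delta^2=\sum_i\|s_i-\tilde s_i\|_p^2$. The cost of $\pi$ is at most $\Delta^2$, so the triangle inequality gives $\sum_i\|s_i-s_{\pi(i)}\|_p^2\le4\Delta^2$. Each mismatched node contributes at least $\gamma^2$ to this sum. ∎
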